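\documentclass[10pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{prob*}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{obs}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\ol}{\overline}
\newcommand{\ort}{[\bot]}
\newcommand{\sdo}{\,[\dotplus]\,}
\newcommand{\PI}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Indefinite Splines and a Converse to Micchelli's Theorem]{Indefinite Interpolating Splines in Several Variables and a Converse to Micchelli's Theorem}
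\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $k$ be a continuous Hermitian kernel on a connected manifold of dimension at least two (at least three, if $k$ is complex). We prove that if, for a single $n$, all the interpolation matrices of order $n$ are invertible, then those of $k$ or of $-k$ have at most one negative eigenvalue. It follows that the two classical sufficient conditions for kernel interpolation at arbitrary nodes, strict (conditional) positive definiteness and Micchelli's condition, cover all cases up to a sign and a weight. In particular, we list all the continuous radial functions on $\RR^d$, $d\geq2$, whose interpolation matrices are always invertible. On the same manifolds, when point evaluations are continuous and independent, the interpolating splines defined by a Krein space converge along every increasing family of nodes with dense union if and only if that space is a Pontryagin space.
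\end{abstract}

\maketitle

\section{Introduction}

Since the work of Atteia \cite{Att}, splines have been regarded as solutions of a minimum problem for a pair of operators. In the indefinite version of this problem one is given a Hilbert space $\HH$, a bounded operator $T$ from $\HH$ onto a Krein space $\KK$, a bounded surjective operator $V$ defined on $\HH$ and a datum $z$, and the task is to
\begin{equation}\label{abstract}
\text{minimize } [Tf,Tf],\ \text{ subject to } Vf=z .
\end{equation}
Giribet, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM10} determined when \eqref{abstract} is solvable for every $z$. Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GZ} studied the geometry of $T(N(V))$, which governs the problem, and compared its solutions with indefinite smoothing splines; see also \cite{Con}. In learning theory it is customary to ask only for a stationary point \cite{OMCS,COM}.

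These existence results refer to one fixed $V$. In applications, $\HH$ consists of functions on a set $X$, the operator $V$ evaluates them at nodes $x_1,\dots,x_n$, and the method should work wherever the nodes happen to be. The stationary points of \eqref{abstract} are then the functions
\begin{equation}\label{system}
s=\sum_{j=1}^n c_j\,k(\cdot,x_j)+u,\quad u\in\PP,\qquad\text{with}\quad s(x_i)=z_i,\quad \sum_{j=1}^n c_j\ol{w(x_j)}=0\ \ (w\in\PP),
\end{equation}
where $\PP=N(T)$ and $k$ is a Hermitian kernel, indefinite in general. This leads to the following question.

\begin{prob*}
Describe the continuous Hermitian kernels $k$, and the finite-dimensional spaces $\PP$ of continuous functions, for which \eqref{system} is uniquely solvable at every set of nodes that determines the elements of $\PP$. For kernels that come from an operator $T$, decide when the solutions converge as the nodes fill $X$.
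\end{prob*}

The first part is a basic question of scattered data interpolation. Kernels are used there because of the Mairhuber--Curtis theorem \cite{Mai,Cur}: in two or more variables, no fixed space of continuous real functions of dimension $n\geq 2$ interpolates at all sets of $n$ nodes. Two classes of kernels are known to succeed, see \cite{Wen,Fas}. The first consists of the kernels which are strictly conditionally positive definite with respect to $\PP$. The second, for $\PP=\{0\}$, consists of the strictly conditionally negative definite kernels with nonnegative diagonal. It was used by Schoenberg \cite{Sch37} for the Euclidean distance, and by Micchelli \cite{Mic} to prove that multiquadric interpolation is always possible. In the opposite direction, singular sets of nodes have been found for particular kernels, as in \cite{Bax}. We know of no general converse. Even for radial functions, the characterization is mentioned as unsolved in \cite[Chapter 3]{Fas}. On an interval the two classes are far from exhaustive, as the strictly sign-regular kernels show \cite{Kar}.

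\medskip

We prove that in several variables they are exhaustive. Let $X$ be a connected manifold, of dimension at least $2$ for real scalars and at least $3$ for complex scalars, and let $k$ and $\PP$ be as in the Problem. Like the Mairhuber--Curtis theorem, the main result (Theorem \ref{main}) only involves one value of $n$. If $\PP=\{0\}$, $n\geq3$, and all the matrices $(k(x_i,x_j))_{i,j=1}^n$ at distinct nodes are invertible, then up to a common sign they are positive definite, or else they have a nonnegative diagonal and exactly one positive eigenvalue. If $\PP\neq\{0\}$ and $n\geq\dim\PP+2$, only the definite alternative remains. As a consequence, solvability for infinitely many $n$ places $\pm k$ in one of the two classical classes, after multiplication by a weight (Theorem \ref{classification}). For continuous radial functions on $\RR^d$, $d\geq2$, the answer consists of two integral formulas (Corollary \ref{radial}). The restrictions on the dimension in Theorems \ref{main} and \ref{classification} cannot be relaxed.

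For abstract splines on such a manifold, assume that $N(T)$ is finite-dimensional and that the evaluation functionals are independent and depend continuously on the point. We show that if stationary splines exist for all nodes and data then, up to the sign of the inner product, they are the minimizers in \eqref{abstract} and $\KK$ has at most one negative square. We also show that convergence along every increasing family of nodes with dense union holds exactly when one of the two indices of $\KK$ is finite.

\medskip

Section 2 fixes the terminology and collects the algebraic and topological tools. Section 3 contains the main theorem and the resulting classification, which is made explicit for translation invariant kernels in Section 4. The existence and convergence of abstract splines are treated in Section 5.

\section{Preliminaries}

The scalar field $\FF$ is $\RR$ or $\CC$, and we put $d_\RR=2$, $d_\CC=3$. A space $X$ is called \emph{admissible} if it is a connected topological manifold (Hausdorff, second countable, without boundary) of dimension at least $d_\FF$. Nonempty connected open subsets of $X$ are admissible too, and so are complements of finite sets. An \emph{$n$-set} is a set of $n$ distinct points.

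\subsection{Krein spaces and kernels}

We refer to \cite{Bog} for indefinite inner product spaces. Inner products are linear in the first variable, $\M^{\ort}$ is the orthogonal companion of $\M$, and $\sdo$ indicates an orthogonal direct sum. The \emph{positive} and \emph{negative indices} of a space are the suprema of the dimensions of its positive definite and negative definite subspaces. A Krein space is a \emph{Pontryagin space} if one of them is finite. A dense subspace of a Krein space has the same indices in $\{0,1,\dots,\infty\}$, as is seen by perturbing a basis.

In finite dimensions the pair of indices $(p,q)$ is the \emph{inertia}. The following fact will be used repeatedly: in a nondegenerate space of inertia $(p,q)$, nonnegative subspaces have dimension at most $p$, and nonpositive subspaces have dimension at most $q$.

Unless otherwise stated, a \emph{kernel} is a continuous function $k:X\times X\to\FF$ with $k(y,x)=\ol{k(x,y)}$, and $\PP$ is a space of continuous functions $X\to\FF$ of finite dimension $m\geq0$. For $E\subseteq X$, let $\DD(E)$ be the space of finitely supported functions $c:E\to\FF$, with basis $\{\delta_x\}_{x\in E}$ and inner product
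\[
[c,c']=\sum_{x,y}k(x,y)\,c(y)\,\ol{c'(x)},\qquad\text{so that}\quad [\delta_y,\delta_x]=k(x,y).
\]
We also set
\[
\DD_\PP(E)=\Big\{c\in\DD(E):\ \sum_x c(x)\ol{w(x)}=0\ \text{ for every } w\in\PP\Big\},
\]
and write $\DD_g(E)$ if $\PP$ is spanned by $g$. The kernel is \emph{strictly conditionally positive definite with respect to $\PP$} if $\DD_\PP(X)$ is positive definite; for $\PP=\{0\}$ this is strict positive definiteness. It is \emph{strictly conditionally negative definite} if $\DD_1(X)$ is negative definite.

A finite set $F$ is \emph{determining} if no nonzero element of $\PP$ vanishes on it. Every determining set contains a \emph{basic} set, that is, a determining $m$-set $\{\xi_1,\dots,\xi_m\}$. If $\ell_1,\dots,\ell_m$ is the corresponding Lagrange basis of $\PP$, then
\begin{equation}\label{lagrange}
\delta_x-\sum_{j=1}^m\ol{\ell_j(x)}\,\delta_{\xi_j}\in\DD_\PP(X)\qquad\text{for every }x\in X.
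\end{equation}

\begin{Def}
A finite set $F$ is \emph{poised} for $(k,\PP)$ if it is determining and $\DD_\PP(F)$ is nondegenerate. The pair $(k,\PP)$ is \emph{$n$-poised} if every determining $n$-set is poised. When $\PP=\{0\}$ we omit it.
\end{Def}

A vector $c\in\DD_\PP(F)$ is orthogonal to $\DD_\PP(F)$ exactly when $\sum_y c(y)k(\cdot,y)$ agrees on $F$ with an element of $\PP$. Hence $F$ is poised if and only if the square linear system \eqref{system} has a unique solution $(c,u)$ for every $z$. In particular, $k$ is $n$-poised if and only if all its \emph{Gram matrices} $(k(x_i,x_j))_{i,j=1}^n$ at distinct nodes are invertible.

Fixing some of the nodes produces a new kernel, by the usual Schur complement construction.

\begin{lema}\label{reduction}
Let $\Xi$ be poised for $(k,\PP)$. For each $x\notin\Xi$ there is a unique $r_x\in(\delta_x+\DD(\Xi))\cap\DD_\PP(X)$ orthogonal to $\DD_\PP(\Xi)$, and $k_\Xi(x,y):=[r_y,r_x]$ is a kernel on $X\setminus\Xi$. A finite set $F\subseteq X\setminus\Xi$ is poised for $k_\Xi$ if and only if $\Xi\cup F$ is poised for $(k,\PP)$. The inertia of $\DD_\PP(\Xi\cup F)$ is the sum of those of $\DD_\PP(\Xi)$ and of the Gram matrix of $k_\Xi$ on $F$.
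\end{lema}

\begin{proof}
Take a basic subset of $\Xi$, and subtract from \eqref{lagrange} its orthogonal projection onto the nondegenerate space $\DD_\PP(\Xi)$. This gives $r_x$, with coefficients on $\Xi$ that are continuous in $x$. Uniqueness follows from nondegeneracy. The other assertions follow from
\[
\DD_\PP(\Xi\cup F)=\DD_\PP(\Xi)\sdo\spn\{r_x:x\in F\}.\qedhere
\]
\end{proof}

\subsection{Configuration spaces}

Let $\Conf_n(X)$ be the space of ordered $n$-tuples of distinct points of $X$. The symmetric group $\Sym_n$ acts on it, and on $\FF^n$, by permuting coordinates. If $X$ is admissible then $\Conf_n(X)$ is path connected, since the points can be moved one at a time.

\begin{lema}\label{constant}
If $X$ is admissible, $n>m$ and $(k,\PP)$ is $n$-poised, then $\DD_\PP(F)$ has the same inertia for all determining $n$-sets $F$.
\end{lema}

\begin{proof}
A basic set $\Xi$ is poised, because $\DD_\PP(\Xi)=\{0\}$. The Gram matrices of $k_\Xi$ of order $n-m$ are invertible and $\Conf_{n-m}(X\setminus\Xi)$ is connected, so the inertia is the same for all $n$-sets containing $\Xi$. By the Steinitz exchange lemma, any two basic sets are joined by a chain of basic sets in which consecutive terms differ in one point. Two consecutive terms lie in a common $n$-set.
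\end{proof}

We need two topological facts, one for pairs and one for triples of points.

\begin{lema}\label{two}
Let $U$ be a nonempty open subset of an admissible space. Every continuous $h:\Conf_2(U)\to\FF$ with $h(z,y)=-h(y,z)$ has a zero.
\end{lema}

\begin{proof}
Restrict $h$ to the antipodal pairs of a sphere $S^{d_\FF-1}$ embedded in $U$. Since $\FF=\RR^{d_\FF-1}$, the Borsuk--Ulam theorem applies.
\end{proof}

Put $W=\{c\in\FF^3:c_1+c_2+c_3=0\}$. The next lemma is a variant of known results on equivariant maps from configuration spaces to spheres \cite{CL,BBS,BZ}, and we prove it in the form required here. For $\FF=\CC$ we use Dold's theorem \cite{Dold}: if $G$ is a nontrivial finite group, there is no equivariant map from an $N$-connected $G$-space to a free $G$-complex of dimension at most $N$.

\begin{lema}\label{three}
Let $b_{\mathbf x}$, $\mathbf x\in\Conf_3(\RR^{d_\FF})$, be a continuous family of Hermitian forms on $W$ such that $b_{g\mathbf x}(gc,gc')=b_{\mathbf x}(c,c')$ for every $g\in\Sym_3$. Then some $b_{\mathbf x}$ does not have inertia $(1,1)$.
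\end{lema}

\begin{proof}
Write $C=\Conf_3(\RR^{d_\FF})$ and suppose that the assertion fails. The positive eigenspace of $b_{\mathbf x}$, relative to the Euclidean inner product, defines a continuous $\Sym_3$-equivariant map $L$ from $C$ to the projective line $\mathbb P(W)$.

\smallskip
\noindent\emph{Real case.} Here $\mathbb P(W)$ is a circle, on which $(12)$ and $(23)$ act as two different reflections. The group $\pi_1(C/\Sym_3)$ is the braid group
\[
\langle\beta_1,\beta_2:\ \beta_1\beta_2\beta_1=\beta_2\beta_1\beta_2\rangle .
\]
It acts on the universal cover $\widetilde C$, with $\beta_1$ and $\beta_2$ covering $(12)$ and $(23)$. Lift $L$ to $\widetilde L:\widetilde C\to\RR$. If a braid $\beta$ covers $g\in\Sym_3$, the action of $g$ on the circle has exactly one lift $\theta(\beta):\RR\to\RR$ such that $\widetilde L\circ\beta=\theta(\beta)\circ\widetilde L$. By uniqueness, $\theta$ is a homomorphism. The maps $\theta(\beta_1)$ and $\theta(\beta_2)$ are reflections of $\RR$, so the braid relation says that the cube of the translation $\theta(\beta_1)\theta(\beta_2)$ is the identity. Hence $\theta(\beta_1)=\theta(\beta_2)$, although they cover different maps of the circle.

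\smallskip
\noindent\emph{Complex case.} The space $C$ fibers over $\Conf_2(\RR^3)\simeq S^2$, with fiber homotopy equivalent to $S^2\vee S^2$ \cite{FN}. Thus $C$ is simply connected, $H_2(C)\cong\ZZ^3$ and $H_3(C)=0$. Fix a unit vector $e\in\RR^3$ and a $3$-cycle $\gamma$, and define $\sigma:S^2\to C$ by $\sigma(y)=(y,-y,2e)$. The spheres $\sigma,\gamma\sigma,\gamma^2\sigma$ form a basis of $H_2(C)$, because their degrees under the three maps $(x_i-x_j)/|x_i-x_j|$ form a signed permutation matrix.

We have $L(\sigma(-y))=(12)L(\sigma(y))$. The antipodal map of $S^2$ has degree $-1$, whereas $(12)$ acts on the Riemann sphere $\mathbb P(W)$ with degree $1$. So $L\sigma$ has degree zero, and by equivariance $L$ vanishes on $H_2(C)$. The line bundle $\mathbf x\mapsto L(\mathbf x)$ therefore has zero Chern class, and admits a continuous unit section $s:C\to S^3\subset W$.

Write $g\,s(\mathbf x)=\lambda_g(\mathbf x)s(g\mathbf x)$. Then $\lambda_{hg}(\mathbf x)=\lambda_h(g\mathbf x)\lambda_g(\mathbf x)$. Since $C$ is simply connected, $\prod_{h\in\Sym_3}\lambda_h$ has a continuous sixth root $\eta$, and $\eta(\mathbf x)^6=\eta(g\mathbf x)^6\lambda_g(\mathbf x)^6$. After replacing $s$ by $s/\eta$ we have $\lambda_g^6=1$. Each $\lambda_g$ is now constant, and $g\mapsto\lambda_g$ is a character of $\Sym_3$. It follows that $\lambda_\gamma=1$. So $s$ is equivariant for the group $\langle\gamma\rangle$, which acts freely on $S^3$.

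Attach three $3$-cells to $C$ along $\sigma,\gamma\sigma,\gamma^2\sigma$, and let $\gamma$ permute them. The resulting space is simply connected and has $H_2=H_3=0$, so it is $3$-connected. As $\pi_2(S^3)=0$, the map $s$ extends to it equivariantly. This contradicts Dold's theorem.
\end{proof}

\section{Interpolation with indefinite kernels}

By Lemma \ref{constant}, we may speak of \emph{the inertia} of an $n$-poised pair on an admissible space, when $n>m$. The main result says that very few values are possible.

\begin{thm}\label{main}
Let $k$ be a kernel on an admissible space $X$, and assume that $(k,\PP)$ is $n$-poised. After replacing $k$ by $-k$ if necessary, the following hold:
\begin{enumerate}
\item if $\PP=\{0\}$ and $n\geq3$, then either the inertia is $(n,0)$, or it is $(1,n-1)$ and $k(x,x)\geq0$ for every $x\in X$;
\item if $m=\dim\PP\geq1$ and $n\geq m+2$, then the inertia is $(n-m,0)$.
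\end{enumerate}
\end{thm}

\begin{proof}
For $n\geq3$, let $(A_n)$ be assertion (1), and let $(B_n)$ be assertion (2) in the case where $\PP$ is spanned by a function $g$ without zeros. Both are understood for all admissible spaces. In proving $(B_n)$ we may assume that $g=1$, by passing to the kernel $k(x,y)/(g(x)\ol{g(y)})$. We prove the two assertions together by induction. The inertia is denoted by $(p,q)$.

\smallskip
\noindent\emph{Step 1: $n=3$.} For $\mathbf x\in\Conf_3(X)$, identify $c\in W$ with $\sum c_i\delta_{x_i}$. Apply Lemma \ref{three}, on a copy of $\RR^{d_\FF}$ inside $X$, to $b_{\mathbf x}(c,c')=[c,c']$. It shows that the inertia in $(B_3)$ is not $(1,1)$, which proves $(B_3)$.

For $(A_3)$, suppose that $k(x_0,x_0)>0$, and take a neighborhood $U$ of $x_0$ with $\operatorname{Re}k>0$ on $U\times U$. If $\mathbf x\in\Conf_3(U)$, the vector $e=\delta_{x_1}+\delta_{x_2}+\delta_{x_3}$ is positive and does not belong to $W$. Hence the form
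\[
b_{\mathbf x}(c,c')=[c,c']-\frac{[c,e]\,[e,c']}{[e,e]},\qquad c,c'\in W,
\]
has inertia $(p-1,q)$. By Lemma \ref{three}, $(p,q)\neq(2,1)$. Thus inertia $(2,1)$ forces $k(x,x)\leq0$ on $X$ and, changing signs, inertia $(1,2)$ forces $k(x,x)\geq0$. This is $(A_3)$.

\smallskip
In the next two steps $n\geq4$, and $(A_{n-1})$ and $(B_{n-1})$ are assumed.

\smallskip
\noindent\emph{Step 2: proof of $(B_n)$.} Suppose that $p,q\geq1$. For each $\xi\in X$, the kernel $k_{\{\xi\}}$ of Lemma \ref{reduction} is given by $r_x=\delta_x-\delta_\xi$. It is $(n-1)$-poised, with inertia $(p,q)$. By $(A_{n-1})$ we may assume that $(p,q)=(1,n-2)$, and then all the vectors $\delta_x-\delta_\xi$ are nonnegative. Fix $a\neq b$. Lemma \ref{two} gives distinct points $y,z\notin\{a,b\}$ such that
\[
[\delta_y-\delta_z,\ \delta_a-\delta_b]=0 .
\]
These two vectors span a nonnegative plane in $\DD_1(F)$, for any $n$-set $F$ containing $a,b,y,z$. This contradicts $p=1$.

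\smallskip
\noindent\emph{Step 3: proof of $(A_n)$.} We may assume that $p,q\geq1$.

Suppose first that $k(x,x)=0$ for every $x$. Since $k\neq0$, there are a point $\xi$ and a nonempty connected open set $U\not\ni\xi$ on which $g=k(\cdot,\xi)$ has no zeros. Let $F\subseteq U$ be an $(n-1)$-set. The orthogonal companion of the neutral vector $\delta_\xi$ in $\DD(F\cup\{\xi\})$ is $\FF\delta_\xi\dotplus\DD_g(F)$. Therefore $\DD_g(F)$ is nondegenerate, with inertia $(p-1,q-1)$. By $(B_{n-1})$ on $U$, we get $p=1$ or $q=1$, as required.

It remains to show that
\begin{equation}\label{claim}
k(x_0,x_0)>0\ \text{ for some } x_0\quad\Longrightarrow\quad p=1 .
\end{equation}
Indeed, by symmetry a negative diagonal value then implies $q=1$, and $p=q=1$ is impossible.

Assume that $k(x_0,x_0)>0$ and $p\geq2$. Let $U$ be a connected open neighborhood of $x_0$ with $\operatorname{Re}k>0$ on $U\times U$. Dividing by $\sqrt{k(x,x)k(y,y)}$, we may suppose that $k(x,x)=1$ on $U$. For each $x\in U$, the kernel $k_{\{x\}}$ is $(n-1)$-poised on $U\setminus\{x\}$, with inertia $(p-1,q)$, and
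\[
k_{\{x\}}(y,y)=1-|k(x,y)|^2 .
\]
By $(A_{n-1})$, one of the following holds:
\[
\text{(a) }\ q=1\ \text{ and }\ |k|\geq1\text{ on }U\times U;\qquad\qquad
\text{(b) }\ p=2\ \text{ and }\ |k|\leq1\text{ on }U\times U.
\]
For distinct $y,z\in U$, let $\omega$ be the principal square root of $k(y,z)/|k(y,z)|$, and put $e^\pm(y,z)=\omega\delta_y\pm\ol\omega\delta_z$. Then
\[
[e^\pm,e^\pm]=2\pm2|k(y,z)|,\qquad [e^+,e^-]=0,\qquad e^-(z,y)=-e^-(y,z).
\]

In case (a), all the vectors $e^-$ are nonpositive. Fix distinct $a,b\in U$. By Lemma \ref{two} there are distinct $y,z\in U\setminus\{a,b\}$ with $[e^-(y,z),e^-(a,b)]=0$. We obtain a nonpositive plane supported on $4\leq n$ points, which contradicts $q=1$.

In case (b), all the vectors $e^-$ are nonnegative. There are $a\in U$ and a nonempty open set $U'\subseteq U\setminus\{a\}$ such that
\begin{equation}\label{near}
|k(a,y)|+|k(a,z)|\leq\big(2+2|k(y,z)|\big)^{1/2}\qquad\text{for all }y,z\in U'.
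\end{equation}
In fact, if $|k|=1$ on $U\times U$, any choice works. Otherwise, pick $a,b$ with $|k(a,b)|<1$ and let $U'$ be a small neighborhood of $b$. By Lemma \ref{two} there are distinct $y,z\in U'$ with $[e^-(y,z),\delta_a]=0$. From \eqref{near} we get $|[e^+,\delta_a]|^2\leq[e^+,e^+]\,[\delta_a,\delta_a]$, so that
\[
\DD(\{a,y,z\})=\spn\{\delta_a,e^+\}\sdo\FF e^-
\]
is nonnegative. This contradicts $p=2$. Thus \eqref{claim} holds, and the induction is complete.

\smallskip
\noindent\emph{Step 4: arbitrary $\PP\neq\{0\}$.} Take a basic set $\{\xi_1,\dots,\xi_m\}$ with Lagrange basis $\ell_1,\dots,\ell_m$, and put $\Xi'=\{\xi_2,\dots,\xi_m\}$. Let $U$ be a connected open neighborhood of $\xi_1$, disjoint from $\Xi'$, on which $\ell_1$ has no zeros. For $x,y\in U$ set
\[
r'_x=\delta_x-\sum_{j=2}^m\ol{\ell_j(x)}\,\delta_{\xi_j},\qquad k'(x,y)=[r'_y,r'_x].
\]
If $F\subseteq U$ has $n-m+1\geq3$ points, then $F\cup\Xi'$ is a determining $n$-set. The map $c\mapsto\sum c(x)r'_x$ is an isometric bijection from $\DD_{\ell_1}(F)$, with the inner product of $k'$, onto $\DD_\PP(F\cup\Xi')$. By $(B_{n-m+1})$, these spaces are definite. Lemma \ref{constant} extends the conclusion to all determining $n$-sets.
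\end{proof}

\begin{cor}\label{singular}
Let $k$ be a kernel on an admissible space. If a Gram matrix of order $n_0$ has at least two positive and two negative eigenvalues, then $k$ has a singular Gram matrix of order $n$, at distinct nodes, for every $n\geq n_0$.
\end{cor}

\begin{proof}
Adding nodes does not decrease the indices, so Theorem \ref{main} shows that $k$ is not $n$-poised.
\end{proof}

\begin{obs}
If continuous functions $u_1,\dots,u_n$ interpolated at every $n$-set, the kernels $\sum_j\pm u_j(x)\ol{u_j(y)}$ would be $n$-poised and would realize every inertia. So, for $n\geq4$, Corollary \ref{singular} contains the Mairhuber--Curtis theorem on admissible spaces.
\end{obs}

We can now answer the first part of the Problem.

\begin{thm}\label{classification}
Let $k$ be a kernel on an admissible space $X$. The following conditions are equivalent:
\begin{enumerate}
\item $(k,\PP)$ is $n$-poised for infinitely many $n$;
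\item $(k,\PP)$ is $n$-poised for every $n\geq2$;
\item after replacing $k$ by $-k$ if necessary, either
\begin{enumerate}
\item[(i)] $k$ is strictly conditionally positive definite with respect to $\PP$, or
\item[(ii)] $\PP=\{0\}$ and $k(x,y)=g(x)\ol{g(y)}\,\psi(x,y)$, where $g$ is continuous and has no zeros, and $\psi$ is a strictly conditionally negative definite kernel with $\psi(x,x)\geq0$ for all $x$.
\end{enumerate}
\end{enumerate}
In case {\rm(ii)}, the Gram matrices of order $n\geq2$ have inertia $(1,n-1)$.
\end{thm}

\begin{proof}
(3)$\to$(2): Case (i) is clear. In case (ii) we use the argument of \cite{Mic}. For an $n$-set $F$, the hyperplane $\DD_g(F)$ is negative definite, so the Gram matrix has at least $n-1\geq1$ negative eigenvalues. Its trace is nonnegative, so the remaining eigenvalue is positive.

\smallskip
\noindent (2)$\to$(1): This is trivial.

\smallskip
\noindent (1)$\to$(3): One of the alternatives of Theorem \ref{main} occurs, with a fixed sign, for infinitely many $n$. Every finite set lies in a determining $n$-set for such an $n$. Hence the definite alternative gives (i).

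In the other case $\PP=\{0\}$, the diagonal of $k$ is nonnegative, and the inertia is $(1,n-1)$ for infinitely many $n$. Choose a positive vector $e\in\DD(X)$ and put $g(x)=[e,\delta_x]$. Then $\DD_g(X)=\{e\}^{\ort}$ is negative definite. It contains no $\delta_x$, so $g$ has no zeros. The kernel $\psi(x,y)=k(x,y)/(g(x)\ol{g(y)})$ is as in (ii).
\end{proof}

To include single nodes when $\PP=\{0\}$, one only has to require $\psi(x,x)>0$ in (ii).

The next example shows that the values $d_\RR=2$ and $d_\CC=3$ are optimal. One dimension lower, there is no restriction on the inertia.

\begin{prop}\label{example}
Given any signs $\varepsilon_0,\varepsilon_1,\ldots\in\{1,-1\}$, the kernel
\[
k(x,y)=\sum_{j\geq0}\varepsilon_j\,2^{-j(j+1)}\,x^j\,\ol y^{\,j}
\]
on the unit disc of $\CC$ is $n$-poised for every $n$, and it is real on $(-1,1)$. Its Gram matrices of order $n$ have the inertia of $\operatorname{diag}(\varepsilon_0,\dots,\varepsilon_{n-1})$.
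\end{prop}

\begin{proof}
Put $a_j=2^{-j(j+1)}$. By the Cauchy--Binet formula,
\[
\det(k(x_i,x_j))_{i,j=1}^n=\prod_{i<j}|x_i-x_j|^2\ \sum_\lambda|s_\lambda(x_1,\dots,x_n)|^2\prod_{l=1}^n\varepsilon_{\lambda_l+n-l}\,a_{\lambda_l+n-l},
\]
where $\lambda$ runs over the partitions with at most $n$ parts and $s_\lambda$ is the Schur polynomial. To the cell of $\lambda$ in row $l$ and column $i$ associate the integer $t=n-l+i\geq1$. The coefficients of $s_\lambda$ are nonnegative, so the hook-content formula \cite[Chapter I, \S3]{Mac} gives $|s_\lambda(x_1,\dots,x_n)|\leq s_\lambda(1,\dots,1)\leq\prod t$. Since $a_t/a_{t-1}=4^{-t}$, the quotient of the term of $\lambda$ by that of the empty partition has modulus at most $\prod t^24^{-t}\leq4^{-|\lambda|}$. An integer $N\geq1$ has at most $2^{N-1}$ partitions, and $\sum_{N\geq1}2^{N-1}4^{-N}=1/2$. Thus the determinant is nonzero and has the sign of $\varepsilon_0\cdots\varepsilon_{n-1}$. The inertia is read off from the leading principal minors.
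\end{proof}

If the kernel is real and all orders are assumed at once, there is a much shorter argument, which does not even use symmetry. It applies in particular to connected manifolds of dimension at least two.

\begin{prop}\label{nonsymmetric}
Let $X$ be an infinite Hausdorff space such that every $\Conf_n(X)$ is connected. Let $k:X\times X\to\RR$ be continuous, not necessarily symmetric, and suppose that $\det(k(x_i,x_j))_{i,j=1}^n\neq0$ for all $n\geq1$ and all distinct nodes. Then, for $k$ or for $-k$, all these determinants have the same sign.
\end{prop}

\begin{proof}
By connectedness, the sign $\sigma_n$ of the determinant depends only on $n$. It suffices to show that $\sigma_n=\sigma_{n-2}$ for $n\geq3$. Suppose that this fails for some $n$. Let $G=(k(x_i,x_j))_{i,j=1}^n$ and $H=G^{-1}$. By Jacobi's formula for the minors of an inverse, $H_{ii}$ has sign $\sigma_{n-1}\sigma_n$, and the principal minors of $H$ of order two are negative. Hence
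\begin{equation}\label{minor}
H_{12}H_{21}>H_{11}H_{22}>0\qquad\text{on }\Conf_n(X).
\end{equation}
So $H_{12}$ has constant sign. Permuting the nodes, we see that all the off-diagonal entries of $H$ have that sign.

As $X$ has no isolated points, we can take the nodes so close to one point that all the entries of $G$ have the same sign. Then $(HG)_{13}=(HG)_{23}=0$ gives
\[
|H_{11}G_{13}|=\sum_{j\neq1}|H_{1j}G_{j3}|>|H_{12}G_{23}|,\qquad
|H_{22}G_{23}|=\sum_{j\neq2}|H_{2j}G_{j3}|>|H_{21}G_{13}|.
\]
The product of these inequalities contradicts \eqref{minor}.
\end{proof}

\section{Translation invariant and radial kernels}

In this section $k(x,y)=\varphi(x-y)$, where $\varphi:\RR^d\to\RR$ is continuous and even, and $\PP=\{0\}$. The terminology for $k$ is applied to $\varphi$.

Theorem \ref{classification} reduces the problem to functions with at most one positive or one negative square. Their structure is classical, see \cite{Sas}, and see \cite{MP} for its meaning in hyperbolic geometry. We derive what is needed from a theorem of Naimark \cite{Nai}: commuting unitary operators on a complex Pontryagin space of positive index one have a common nonnegative eigenvector.

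\begin{thm}\label{invariant}
Let $d\geq2$. The following conditions are equivalent:
\begin{enumerate}
\item $\varphi$ is $n$-poised for every $n\geq2$;
\item $\varphi$ or $-\varphi$ is of one of the following types:
\begin{enumerate}
\item[(i)] strictly positive definite;
\item[(ii)] strictly conditionally negative definite, and nonnegative at the origin;
\item[(iii)] $a\cosh\PI{\omega}{x}-\kappa(x)$, where $\omega\in\RR^d\setminus\{0\}$, $\kappa$ is strictly positive definite and $a\geq\kappa(0)$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
(2)$\to$(1): For type (iii), the addition formula for $\cosh$ shows that $\DD_g(\RR^d)$ is negative definite when $g=\cosh\PI{\omega}{\cdot}$. So all three types satisfy condition (3) of Theorem \ref{classification}.

\smallskip
\noindent (1)$\to$(2): By Theorem \ref{classification}, we may assume that $\varphi(0)\geq0$ and that the inertia is $(1,n-1)$ for all $n\geq2$. The case $n=2$ shows that $\varphi$ has no zeros on the connected set $\RR^d\setminus\{0\}$. It is positive there. If $\varphi(0)>0$ this follows by continuity, and if $\varphi(0)=0$ it follows from the positivity of the Gram determinants of order three.

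Take complex coefficients in $\DD=\DD(\RR^d)$, and fix a positive vector $e\in\DD$. The completion $\Pi$ of $\DD$ in the norm given by
\[
\|c\|^2=2\,|[c,e]|^2/[e,e]-[c,c]
\]
is a Pontryagin space of positive index one. This formula shows that $x\mapsto\delta_x$ is continuous and that the isometric bijections of $\DD$ are bounded. So $U_y\delta_x=\delta_{x+y}$ and $R\delta_x=\delta_{-x}$ define unitary operators on $\Pi$.

By Naimark's theorem there is $v\neq0$ with $[v,v]\geq0$ and $U_yv=\chi(y)v$ for all $y$. We have $[v,\delta_x]=\chi(-x)[v,\delta_0]$. By density $[v,\delta_0]\neq0$, and we normalize it to be $1$. Then $x\mapsto[v,\delta_x]$ is a continuous homomorphism into $\CC\setminus\{0\}$. If it were not positive, it would take a negative value $-t$ at some $x\neq0$. The positive vector $\delta_x+t\delta_0$ would then be orthogonal to $v$, which is impossible. Hence $[v,\delta_x]=e^{\PI{\omega}{x}}$ for some $\omega\in\RR^d$.

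Suppose that $\omega=0$. Then $\DD_1(\RR^d)$ is orthogonal to $v$. Since $\Pi$ contains no nonnegative plane, a nonnegative $c\in\DD_1(\RR^d)$ is a multiple of $v$. It is therefore translation invariant, so $c=0$. This gives (ii).

Suppose that $\omega\neq0$. Then $v$ and $Rv$ are independent neutral vectors, and $U_yRv=\chi(-y)Rv$. The number $[v,Rv]$ is real, and it is nonzero because $\Pi$ contains no neutral plane. Thus $\M=\spn\{v,Rv\}$ has inertia $(1,1)$, and $\M^{\ort}$ is negative definite. Both subspaces are invariant under $R$ and all $U_y$. Since $R\delta_0=\delta_0$, we can write $\delta_0=\alpha(v+Rv)+w$ with $w\in\M^{\ort}$. Consequently,
\[
\varphi(x)=[U_x\delta_0,\delta_0]=a\cosh\PI{\omega}{x}-\kappa(x),\qquad a=2|\alpha|^2[v,Rv],\quad\kappa(x)=-[U_xw,w].
\]
The function $\kappa$ is real and positive definite, and $a-\kappa(0)=\varphi(0)\geq0$. If $c\in\DD$ and $\sum c(x)U_xw=0$, then $c$ and all its translates lie in the plane $\M$, which forces $c=0$. So $\kappa$ is strictly positive definite.
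\end{proof}

Let $\Omega_d(r)$ be the mean value of $y\mapsto e^{iry_1}$ over the unit sphere of $\RR^d$.

\begin{cor}\label{radial}
Let $d\geq2$ and let $\phi:[0,\infty)\to\RR$ be continuous. The following conditions are equivalent:
\begin{enumerate}
\item $(\phi(|x_i-x_j|))_{i,j=1}^n$ is invertible for all $n\geq2$ and all distinct $x_1,\dots,x_n\in\RR^d$;
\item $\phi(r)$ or $-\phi(r)$ has one of the forms
\[
\int_{[0,\infty)}\Omega_d(rt)\,d\mu(t),\qquad\qquad a+br^2+\int_{(0,\infty)}\big(1-\Omega_d(rt)\big)\,d\nu(t).
\]
Here $\mu$ is a finite positive measure with $\mu((0,\infty))>0$, the constants $a,b$ are nonnegative, and $\nu\neq0$ is a positive measure with $\int\min(1,t^2)\,d\nu(t)<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
A function of type (iii) is bounded on $\omega^\bot$ and unbounded on $\RR\omega$, so it is not radial. By the Bochner--Schoenberg and L\'evy--Khinchin formulas \cite{Sch38,BF}, radial functions of types (i) and (ii) have the two stated forms. It remains to see that strictness is equivalent to $\mu((0,\infty))>0$ and to $\nu\neq0$, respectively. This is known, see \cite{Sun}, and we recall the reason.

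Put $\widehat c(\xi)=\sum c(x)e^{i\PI{x}{\xi}}$, and let $M_c(t)$ be the mean of $|\widehat c\,|^2$ over $|\xi|=t$. For the first form, $[c,c]=\int M_c\,d\mu$. For the second form and $c\in\DD_1(\RR^d)$,
\[
[c,c]=-2b\,\Big|\sum c(x)x\Big|^2-\int M_c\,d\nu .
\]
If the measure vanishes on $(0,\infty)$, these forms have finite rank and are not definite. Conversely, $M_c(t)>0$ whenever $c\neq0$ and $t>0$. To see this, choose orthonormal vectors $e_1,e_2$ such that $\PI{\cdot}{e_2}$ is injective on the support of $c$. The function $\theta\mapsto\widehat c(t\cos\theta\,e_1+t\sin\theta\,e_2)$ is entire. At $\theta=-i\tau$ its terms have moduli $|c(x)|e^{t\PI{x}{e_2}\sinh\tau}$, and one of them dominates as $\tau\to\infty$. So the function does not vanish identically on $\RR$.
\end{proof}

\section{Relationship with abstract splines in Krein spaces}

Throughout this section $X$ is admissible, and $\HH$ is a Hilbert space of functions $X\to\FF$ with $f(x)=\PI{f}{h_x}$. We assume that $x\mapsto h_x\in\HH$ is norm continuous and that the vectors $h_x$ are linearly independent. The latter means that the operator $V_Ff=f|_F$ maps $\HH$ onto $\FF^F$ for each finite set $F$. Further, $T$ is a bounded operator from $\HH$ onto a Krein space $\KK$, and its null space $\PP=N(T)$ is finite-dimensional.

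\begin{Def}
A function $s\in\HH$ is a \emph{stationary spline} with nodes $F$ if $[Ts,Tf]=0$ for every $f\in N(V_F)$. It \emph{interpolates} $z\in\FF^F$ if $V_Fs=z$.
\end{Def}

Let $T^\dag$ be the bounded right inverse of $T$ with range $\PP^\bot$, and let $\#$ denote the adjoint with respect to $\PI{\cdot}{\cdot}$ and $[\cdot,\cdot]$. Define
\[
v_x=(T^\dag)^\#h_x,\qquad k(x,y)=[v_y,v_x]=(T^\dag v_y)(x),\qquad Jc=\sum_xc(x)v_x .
\]
Then $k$ is a kernel, and $J:\DD(X)\to\KK$ preserves inner products. From now on, ``poised'' refers to $(k,\PP)$.

\begin{lema}\label{dictionary}
The map $J$ is injective on $\DD_\PP(X)$, and $J(\DD_\PP(E))$ is dense in $\KK$ whenever $E$ is dense in $X$. The stationary splines with nodes $F$ are the functions
\[
T^\dag Jc+u=\sum_yc(y)k(\cdot,y)+u,\qquad c\in\DD_\PP(F),\ u\in\PP .
\]
\end{lema}

\begin{proof}
We have $c\in\DD_\PP(X)$ if and only if $\sum c(x)h_x\in\PP^\bot$. Since $T^\#(T^\dag)^\#$ is the orthogonal projection onto $\PP^\bot$,
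\begin{equation}\label{adjoint}
T^\#Jc=\sum c(x)h_x\qquad\text{for }c\in\DD_\PP(X).
\end{equation}
This gives injectivity. A function $s$ is a stationary spline exactly when $T^\#Ts$ belongs to $N(V_F)^\bot=\spn\{h_x:x\in F\}$. As $T^\#$ is injective with range $\PP^\bot$, \eqref{adjoint} turns this condition into $Ts\in J(\DD_\PP(F))$.

Finally, a dense set $E$ contains a basic set. If $y\in\KK$ is orthogonal to $J(\DD_\PP(E))$, testing with \eqref{lagrange} shows that $T^\dag y$ agrees on $E$ with an element of $\PP$. By continuity $T^\dag y\in\PP$, so $y=0$.
\end{proof}

Thus a determining set $F$ is poised if and only if every $z\in\FF^F$ is interpolated by a stationary spline. In that case the spline is unique, and we denote by $S_Ff$ the one interpolating $V_Ff$. The operator $S_F$ is bounded on $\HH$.

The first consequence of Section 3 is that, if all sets of nodes are to be allowed, replacing minima by stationary points in \eqref{abstract} gains only a choice of sign.

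\begin{cor}\label{existence}
The following conditions are equivalent:
\begin{enumerate}
\item for every nonempty determining $F$, each $z\in\FF^F$ is interpolated by a stationary spline;
\item after changing the sign of the inner product of $\KK$ if necessary, problem \eqref{abstract} with $V=V_F$ has a solution for every nonempty determining $F$ and every $z$;
\item after the same kind of change, either $\KK$ is a Hilbert space, or else $N(T)=\{0\}$, $\KK$ has negative index one and every $v_x$ is negative.
\end{enumerate}
\end{cor}

\begin{proof}
(1)$\to$(3): By Lemma \ref{dictionary}, $\KK$ and $\DD_\PP(X)$ have the same indices. Apply Theorem \ref{classification}. In its case (ii), single nodes are poised by hypothesis, so $[v_x,v_x]\neq0$.

\smallskip
\noindent (3)$\to$(2): The space $J(\DD_\PP(F))$ is positive definite in the first case, and contains a maximal negative subspace of $\KK$ in the second. So it is nondegenerate, and there is a stationary spline $s$ interpolating $z$. Moreover, $T(N(V_F))$ is nonnegative, since in the second case it is orthogonal to $v_x$ for $x\in F$. Hence, for $f\in N(V_F)$,
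\[
[T(s+f),T(s+f)]=[Ts,Ts]+[Tf,Tf]\geq[Ts,Ts].
\]

\noindent (2)$\to$(1): A minimizer is a stationary point.
\end{proof}

We turn to convergence. An \emph{exhaustion} is an increasing sequence of finite subsets of $X$ with dense union. By the next lemma, there always exist exhaustions by poised sets.

\begin{lema}\label{enlarge}
Every finite subset of $X$ is contained in a poised set.
\end{lema}

\begin{proof}
We may assume that the set is $\Xi\cup F$, where $\Xi$ is basic and disjoint from $F$. By Lemma \ref{dictionary}, $\DD_\PP(X)$ is nondegenerate. The vectors $r_x$ of Lemma \ref{reduction} form a basis of it, so the functions $k_\Xi(x,\cdot)$, $x\in F$, are linearly independent. They remain independent on some finite set $F'$ with $F\subseteq F'\subseteq X\setminus\Xi$. Choose $F\subseteq F''\subseteq F'$ indexing a basis of the row space of the Gram matrix of $k_\Xi$ on $F'$. As this matrix is Hermitian, $F''$ also indexes a basis of its column space. The principal submatrix on $F''$ is therefore invertible, and $\Xi\cup F''$ is poised.
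\end{proof}

In the following theorem $\|\cdot\|_*$ is any norm on $\HH$ satisfying $\|f\|_*\leq C\|f\|$. If $X$ is compact, it can be the uniform norm, or the $L^2$ norm of a finite measure with full support. The sufficiency of (1) is an adaptation of the Hilbert space argument, cf.\ \cite{dB}. Its necessity rests on Theorem \ref{main}.

\begin{thm}\label{convergence}
The following conditions are equivalent:
\begin{enumerate}
\item $\KK$ is a Pontryagin space;
\item for every exhaustion $(F_n)$, the sets $F_n$ are poised for large $n$, and $S_{F_n}f\to f$ in $\HH$ for every $f\in\HH$;
\item for every exhaustion $(F_n)$ by poised sets and every $f\in\HH$, $\sup_n\|S_{F_n}f\|_*<\infty$;
\item there is a finite set $\Xi$ such that every finite set containing $\Xi$ is poised.
\end{enumerate}
\end{thm}

\begin{proof}
(1)$\to$(2) and (1)$\to$(4): We may assume that the negative index is finite. Put $\M_F=J(\DD_\PP(F))$, and let $(F_n)$ be an exhaustion. The union of the spaces $\M_{F_n}$ is dense in $\KK$. Hence there is $n_0$ such that $F_{n_0}$ is determining and $\M_{F_{n_0}}$ contains a negative definite subspace $\KK_-$ of maximal dimension. Then $\KK_+=\KK_-^{\ort}$ is a Hilbert space. For every finite $F\supseteq F_{n_0}$, the space
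\[
\M_F=\KK_-\sdo(\M_F\cap\KK_+)
\]
is nondegenerate. This proves (4).

For such $F$ we have $TS_Ff\in\M_F$, and $T(f-S_Ff)\in\M_F^{\ort}$ by \eqref{adjoint}. In view of the decomposition above, $TS_Ff$ is the orthogonal projection of $Tf$ onto $\M_F$ in the Hilbert space associated with $\KK=\KK_+\sdo\KK_-$. Thus $g_n=f-S_{F_n}f$ satisfies $Tg_n\to0$. Write $g_n=T^\dag Tg_n+u_n$ with $u_n\in\PP$. Since $g_n$ vanishes on the determining set $F_{n_0}$, we get $u_n\to0$. Therefore $g_n\to0$.

\smallskip
\noindent (2)$\to$(3): This is immediate.

\smallskip
\noindent (3)$\to$(1) and (4)$\to$(1): Assume that both indices of $\KK$ are infinite, and let $\Xi$ be any poised set. By Lemmas \ref{dictionary} and \ref{enlarge}, there is a finite set $F\subseteq X\setminus\Xi$ such that $\Xi\cup F$ is poised and both indices of $\DD_\PP(\Xi\cup F)$ exceed those of $\DD_\PP(\Xi)$ by at least two. By Lemma \ref{reduction}, the Gram matrix of $k_\Xi$ on $F$ is invertible and has at least two eigenvalues of each sign. Corollary \ref{singular}, applied on $X\setminus\Xi$, gives a singular Gram matrix of $k_\Xi$ of order $n=|F|$. So some finite set containing $\Xi$ is not poised, and (4) fails.

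Join the two configurations by a path in $\Conf_n(X\setminus\Xi)$, and stop at the first singular one. We obtain continuous nodes $x_1(t),\dots,x_n(t)$, $0\leq t\leq1$, such that $E_t=\Xi\cup\{x_1(t),\dots,x_n(t)\}$ is poised for $t<1$ but not for $t=1$. Choose $a\in\FF^n\setminus\{0\}$ in the null space of the Gram matrix of $k_\Xi$ at $t=1$, and put $c_t=\sum_ia_ir_{x_i(t)}$. Then $c_1$ is orthogonal to $\DD_\PP(E_1)$. So there is $u\in\PP$ such that the stationary splines
\[
s_t=T^\dag Jc_t+u,\qquad 0\leq t\leq 1,
\]
with nodes $E_t$, satisfy $s_1|_{E_1}=0$. The map $t\mapsto s_t\in\HH$ is continuous, and $s_1\neq0$ because $Ts_1=Jc_1\neq0$.

Let $f_t$ be the orthogonal projection of $s_t$ onto $\spn\{h_x:x\in E_t\}$. The spanning vectors are independent and continuous in $t\in[0,1]$, so $f_t\to f_1=0$ as $t\to1$. On the other hand, $f_t$ and $s_t$ agree on $E_t$. Hence $S_{E_t}f_t=s_t$ for $t<1$, while $\|s_t\|_*\to\|s_1\|_*>0$. The norm of $S_{E_t}:\HH\to(\HH,\|\cdot\|_*)$ therefore tends to infinity.

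Together with Lemma \ref{enlarge}, this shows that every finite set is contained in poised sets for which that operator norm is arbitrarily large. Let $(y_j)$ be dense in $X$. Choose inductively poised sets $F_j\supseteq F_{j-1}\cup\{y_j\}$ for which the norm exceeds $j$. By the uniform boundedness principle there is $f\in\HH$ with $\sup_j\|S_{F_j}f\|_*=\infty$, so (3) fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Att} M. Atteia, \emph{G\'en\'eralisation de la d\'efinition et des propri\'et\'es des ``spline fonctions''}, C. R. Acad. Sci. Paris 260 (1965), 3550--3553.

\bibitem{BBS} I. B\'ar\'any, P. Blagojevi\'c and A. Sz\H{u}cs, \emph{Equipartitioning by a convex 3-fan}, Adv. Math. 223 (2010), 579--593.

\bibitem{Bax} B. J. C. Baxter, \emph{Conditionally positive functions and $p$-norm distance matrices}, Constr. Approx. 7 (1991), 427--440.

\bibitem{BF} C. Berg and G. Forst, \emph{Potential Theory on Locally Compact Abelian Groups}, Springer, 1975.

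\bibitem{BZ} P. Blagojevi\'c and G. M. Ziegler, \emph{Convex equipartitions via equivariant obstruction theory}, Israel J. Math. 200 (2014), 49--77.

\bibitem{Bog} J. Bogn\'ar, \emph{Indefinite Inner Product Spaces}, Springer, 1974.

\bibitem{dB} C. de Boor, \emph{Convergence of abstract splines}, J. Approx. Theory 31 (1981), 80--89.

\bibitem{COM} S. Canu, C. S. Ong and X. Mary, \emph{Splines with non positive kernels}, in: More Progresses in Analysis, World Scientific, 2009.

\bibitem{CL} F. Cohen and E. L. Lusk, \emph{Configuration-like spaces and the Borsuk--Ulam theorem}, Proc. Amer. Math. Soc. 56 (1976), 313--317.

\bibitem{Con} M. Contino, \emph{Global solutions of approximation problems in Krein spaces}, arXiv:2402.17552.

\bibitem{Cur} P. C. Curtis, \emph{$n$-parameter families and best approximation}, Pacific J. Math. 9 (1959), 1013--1027.

\bibitem{Dold} A. Dold, \emph{Simple proofs of some Borsuk--Ulam results}, Contemp. Math. 19 (1983), 65--69.

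\bibitem{FN} E. Fadell and L. Neuwirth, \emph{Configuration spaces}, Math. Scand. 10 (1962), 111--118.

\bibitem{Fas} G. E. Fasshauer, \emph{Meshfree Approximation Methods with MATLAB}, World Scientific, 2007.

\bibitem{GMM10} J. I. Giribet, A. Maestripieri and F. Mart\'{\i}nez Per\'{\i}a, \emph{Abstract splines in Krein spaces}, J. Math. Anal. Appl. 369 (2010), 423--436.

\bibitem{GZ} S. Gonzalez Zerbo, A. Maestripieri and F. Mart\'{\i}nez Per\'{\i}a, \emph{Regularization of an indefinite abstract interpolation problem with a quadratic constraint}, arXiv:2008.03491.

\bibitem{Kar} S. Karlin, \emph{Total Positivity}, Stanford University Press, 1968.

\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem{Mai} J. C. Mairhuber, \emph{On Haar's theorem concerning Chebychev approximation problems having unique solutions}, Proc. Amer. Math. Soc. 7 (1956), 609--615.

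\bibitem{Mic} C. A. Micchelli, \emph{Interpolation of scattered data: distance matrices and conditionally positive definite functions}, Constr. Approx. 2 (1986), 11--22.

\bibitem{MP} N. Monod and P. Py, \emph{Self-representations of the M\"obius group}, Ann. H. Lebesgue 2 (2019), 259--280.

\bibitem{Nai} M. A. Naimark, \emph{On commuting unitary operators in spaces with indefinite metric}, Acta Sci. Math. (Szeged) 24 (1963), 177--189.

\bibitem{OMCS} C. S. Ong, X. Mary, S. Canu and A. J. Smola, \emph{Learning with non-positive kernels}, Proceedings of the 21st International Conference on Machine Learning, 2004.

\bibitem{Sas} Z. Sasv\'ari, \emph{Positive Definite and Definitizable Functions}, Akademie Verlag, 1994.

\bibitem{Sch37} I. J. Schoenberg, \emph{On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space}, Ann. of Math. 38 (1937), 787--793.

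\bibitem{Sch38} I. J. Schoenberg, \emph{Metric spaces and completely monotone functions}, Ann. of Math. 39 (1938), 811--841.

\bibitem{Sun} X. Sun, \emph{Conditionally positive definite functions and their application to multivariate interpolations}, J. Approx. Theory 74 (1993), 159--180.

\bibitem{Wen} H. Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
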